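# What DEAM Learns: Cubic Losses, Halved Logits and Spurious Attractors in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizer DEAM computes its momentum weight, which ranges from a small $\epsilon$ to about $1/K$, from the angle between the momentum and the new gradient. A backtrack term depends on the same angle. Since the angle varies with the sample, it is unclear what DEAM estimates from noisy gradients. In this paper we study this question for a scalar parameter and small learning rates. As $K\to\infty$ and $K\epsilon\to0$, DEAM without backtracking, trained on the squared loss with atomless data, minimizes the *cubic* loss. On one-parameter logistic regression, which is strictly convex, DEAM has many attractors. For $\epsilon=0$ we give them in closed form, for every $K$ and with backtracking included, and each persists for small $\epsilon>0$. Their mean number is $\Theta(K)$. Without backtracking it is asymptotically $K$, and they concentrate at *half* the correct logit. We also prove that the outcome depends permanently on the initialization at the published constants.

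## 1 Introduction

Momentum is normally regarded as a way to reach a minimizer faster, without changing which point is reached. For a fixed weight this view is justified, because a moving average of unbiased gradients has the correct long-run mean.

DEAM [Bai et al., 2019] makes the weight depend on the "discriminative angle" $\theta$. A gradient aligned with the momentum receives weight $\epsilon$. An opposing gradient receives weight $1/K$, and up to half of the previous step is undone. The published values are $K=5+10/\pi\approx8.18$ and, as an example, $\epsilon=0.001$. The regret theorem of that paper assumes a schedule with $\epsilon\to1$, so it does not cover a fixed small $\epsilon$.

With such weights, the momentum selects the samples from which it is computed. We therefore ask: **which statistic of the data does DEAM learn, and do the data determine it at all?**

We study this question for a scalar parameter. Our findings are as follows:

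- **Cubic law.** For large $K$, small $K\epsilon$ and non-lattice gradient noise, DEAM solves $\mathbb E[g|g|]=0$ instead of $\mathbb Eg=0$. Backtracking changes the relative weight of the two signs by a factor of at most 2 (Theorem 1).
- **Explicit attractors.** When DEAM learns the bias $p$ of a coin by cross-entropy, its momentum locks into cycles indexed by fractions $k/n$. These create attractors that we compute exactly for $\epsilon=0$ (Theorem 2). Started at logit 0, the prediction stays within $1/(4K-2)$ of $1/2$, whatever $p$ is.
- **Their number and location.** Averaged over $p$, there are $\Theta(K)$ such attractors. Without backtracking there are $(1+o(1))K$, nearly all close to $\sqrt p/(\sqrt p+\sqrt{1-p})$ (Theorem 3).
- **Published constants.** For $\epsilon=0.001$ and $p=0.3$, predictions started below $0.322$ stay below it, and those started above $0.477$ stay above it (Theorem 4).

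Section 2 discusses earlier work. Section 3 proves the general results, Section 4 treats the published constants, and Section 5 concludes.

## 2 Related Works

**Limit Points of Adaptive Methods:** Reddi et al. [2018] showed that Adam can fail on convex problems and introduced AMSGrad, on which DEAM is built. AMSGrad has sublinear regret with a constant momentum weight [Alacaoglu et al., 2020]. The limits of Adam are zeros of a vector field defined through the whole gradient history [Dereich and Jentzen, 2024; Dereich et al., 2025a]. For quadratic losses with two-point data, Adam finds the minimizer at every batch size exactly when the data are symmetric [Dereich et al., 2025b]. These works detect a bias and bound its size. For DEAM we identify the substitute objective, give limits in closed form, and count them.

**Alignment-Based Momentum:** Adaptive restart [O'Donoghue and Candès, 2015], cautious optimizers [Liang et al., 2024] and AGAM [AlSuwaidi et al., 2026] also react to disagreement between momentum and gradient. The last paper gives a two-point example in which its gated update has nonzero mean at a stationary point. We know of no earlier cubic law or attractor count for such a method.

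**Switching Random Walks:** As $K\to\infty$ and $K\epsilon\to 0$, the rescaled momentum turns out to be an oscillating random walk [Kemperman, 1974]. Its invariant density is due to Borovkov [1981]. Vysotsky [2024] studies such invariant measures using renewal measures and the convolution equation $u*\mu=u$. We use these tools in Lemma 3, which must also cover perturbed dynamics and lattice noise.

**Contracted Rotations:** For binary labels, the momentum follows a contracted rotation, a map also familiar from leaky sigma-delta modulators [Feely and Chua, 1991]. Its locking intervals form a devil's staircase [Ding and Hemmer, 1987; Bugeaud, 1993; Laurent and Nogueira, 2018]. The description of these intervals in Lemma 2 is classical, and we prove it in the form we need. What is new is the motion that locking induces on the parameter.

## 3 Limit Points of DEAM

Let $\xi_1,\xi_2,\dots$ be i.i.d. samples generating a filtration $(\mathcal F_t)$. We assume that the sample gradient $g(w,\xi)$ is continuous in $w\in\mathbb R$, bounded in absolute value by $G$, and almost surely nonzero for each $w$. Write $x_\pm=\max(\pm x,0)$ and
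$$b=1/K\le\tfrac12,\qquad r=1-b,\qquad 0\le\epsilon\le b,\qquad 0\le\gamma\le\tfrac12 .$$

In one dimension $\theta\in\{0,\pi\}$, and DEAM reduces to Algorithm 1 with $\gamma=1/2$. The choice $\gamma=0$ is the variant without backtracking that Bai et al. also test. The angle is undefined at $m=0$, and we count $0$ as positive.

> **Algorithm 1: Scalar DEAM.** Given $w_0$, $\eta>0$ and $\beta_2\in(0,1)$, set $m_0=v_0=\hat v_0=\Delta_0=0$. For $t\ge1$:
> 1. Let $g_t=g(w_{t-1},\xi_t)$. Set $\chi_t=1$ if $g_t$ and $m_{t-1}$ have opposite signs (a *disagreement*), and $\chi_t=0$ otherwise.
> 2. Set $\beta_{1,t}=b\chi_t+\epsilon(1-\chi_t)$ and $m_t=(1-\beta_{1,t})m_{t-1}+\beta_{1,t}g_t$.
> 3. Set $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$, $\hat v_t=\max(\hat v_{t-1},v_t)$ and $\alpha_t=\eta/\sqrt{t\hat v_t}$.
> 4. Set $\Delta_t=-\gamma\chi_t\Delta_{t-1}-\alpha_tm_t$ and $w_t=w_{t-1}+\Delta_t$.

Since $0<\hat v_1\le\hat v_t\le G^2$, the steps $\alpha_t$ decrease to zero and have infinite sum. "With high probability" will mean with probability tending to 1 as $\eta\to0$, everything else being fixed.

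### 3.1 Drift and Barriers

#### Motivation

The momentum moves much faster than $w_t$, so $w_t$ should follow an averaged drift, as in the ODE method [Kushner and Yin, 2003]. The momentum recursion is discontinuous, however. We therefore use an averaging argument that needs neither continuity of the drift nor a unique stationary law.

#### Mechanism

The fraction of step $t$ that survives all later backtracking is
$$A_t=1-\gamma\chi_{t+1}+\gamma^2\chi_{t+1}\chi_{t+2}-\cdots=1-\gamma\chi_{t+1}A_{t+1}\in[1-\gamma,1].$$
Indeed, substitution shows that $\tilde w_t=w_t+(A_t-1)\Delta_t$ satisfies
$$\tilde w_t=\tilde w_{t-1}-\alpha_tA_tm_t. \tag{1}$$
Altering the indicators $\chi$ after time $n$ changes $A_t$ by at most $\gamma^{n-t+1}$ for $t\le n$. It therefore changes any sum of terms $A_tm_t$ with $t\le n$ by at most $G$. We write $\bar A_t=\mathbb E[A_t\mid\mathcal F_t]$.

**Definition 1.** For an interval $U$, a *$U$-run* follows lines 1–2 from any $m_0\in[-G,G]$, with the gradients evaluated along any adapted sequence of points of $U$. An *average at $w$* is a limit
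$$\langle X\rangle=\lim_i\frac1{L_i}\sum_{t=1}^{L_i}\mathbb EX_t$$
along $U_i$-runs, where $L_i\to\infty$ and $U_i$ shrinks to $w$. Limits are taken along a free ultrafilter, so they exist for all bounded $X$. The point $w$ is an *upper barrier* if $\langle Am\rangle>0$ for every average at $w$. It is a *lower barrier* if $\langle Am\rangle<0$ for every such average.

**Lemma 1.** *Almost surely, no barrier is a limit point of $(w_t)$. If $w>w_0$ is an upper barrier, then with high probability $w_t<w$ for all $t$. The symmetric statement holds for lower barriers.*

*Proof.* Let $w$ be an upper barrier. There are $c>0$, $L$ and $U=[w-3\zeta,w+3\zeta]$ such that every $U$-run has $\sum_{t=1}^L\mathbb E[A_tm_t]\ge2cL+2G$. Otherwise we could construct a nonpositive average. If $w_0<w$, shrink $\zeta$ so that $w_0<w-3\zeta$.

For $s\ge1$, consider the $U$-run that starts from $m_s$ at time $s$ and uses the projections of the true iterates onto $U$. Put $R_s=s^{1/4}\eta^{-1/2}$. Let $B_s$ be the event that this run has
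$$\sum_{t=s+1}^{n}A_tm_t<c(n-s)-R_s\quad\text{for some }n .$$
Divide time into blocks of length $L$, and truncate each $A_t$ at the end of its block. The resulting block sums are adapted and bounded. They have conditional means at least $2cL+G$ and differ from the untruncated sums by at most $G$. The Azuma–Hoeffding inequality, summed over the number of blocks, gives $\mathbb P(B_s)\le Ce^{-R_s/C}$, with $C$ independent of $s$ and $\eta$. Hence $\sum_s\mathbb P(B_s)$ is finite and tends to $0$ with $\eta$.

The run agrees with the true momentum while the iterates remain in $U$. If $B_s$ fails and $w_s,\dots,w_{n-1}\in U$, then (1) and summation by parts give
$$w_n\le w_s-c\sum_{t=s+1}^n\alpha_t+\delta_s,\qquad \delta_s=\alpha_s(R_s+G)+\sup_{t\ge s}|\Delta_t|. \tag{2}$$
Since $|\Delta_t|\le\frac12|\Delta_{t-1}|+G\alpha_t$, we have $\delta_s\to0$ and $\sup_s\delta_s=O\big((\sqrt\eta+\eta)/\sqrt{\hat v_1}\big)$.

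Suppose that, from some time on, $B_s$ fails and $\delta_s<\zeta/2$. By (2), an iterate in $[w-3\zeta,w+2\zeta]$ is then followed by an exit from $U$ at the lower end, after a rise of less than $\zeta/2$. Every entry from below lands in $[w-3\zeta,w-2\zeta]$. So iterates that are once below $U$ never again reach $w-\zeta$.

The supposition holds eventually, almost surely, by Borel–Cantelli. It holds from time 1 with high probability, which proves the second claim. For the first claim, cover the barriers by countably many of the intervals $(w-\zeta,w+\zeta)$. ∎

### 3.2 Locked Cycles

#### Motivation

The *coin problem* is logistic regression with only an intercept. Labels $Y\in\{0,1\}$ have mean $p\in(0,1)$, and $q=1-p$. The prediction is $y=1/(1+e^{-w})$, and the cross-entropy gradient is $g=y-Y$. The expected loss is strictly convex in $w$, with its minimum at $y=p$. We label points by $y$ instead of $w$.

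Freeze $y$, let $\epsilon=0$ and put $z=y-m$. Agreeing labels leave $z$ unchanged, and each disagreement applies the map
$$T_y(z)=rz+b\,\mathbf 1\{z\le y\}.$$
This map does not involve $p$. The data only determine how long the momentum waits at each point of a deterministic orbit.

#### Mechanism

**Definition 2.** Let $0<k<n$ be coprime. For $0\le j<n$, set $\sigma(j)=j-k \bmod n$. Set $p_j=p$ if $j<k$, and $p_j=q$ otherwise. The contracting systems
$$o_{\sigma(j)}=ro_j+b\,\mathbf 1\{j<k\},\qquad a_j=1-\gamma p_ja_{\sigma(j)}$$
have unique solutions, with $o_j\in[0,1]$ and $a_j\in[1-\gamma,1]$. Define
$$I_{k/n}=(o_{k-1},o_k),\qquad c_j=\frac{a_j}{p_j},\qquad y_{k/n}(p)=\frac{\sum_jc_jo_j}{\sum_jc_j}.$$
We call $I_{k/n}$ a *plateau*. Let $\mathcal A(p)$ be the set of those points $y_{k/n}(p)$ that lie in their own plateau.

**Lemma 2.** *We have $o_0<\dots<o_{n-1}$, with mean $k/n$. The plateaus are disjoint and have total length 1. For $y\in I_{k/n}$, all $o_j$ lie in $(ry,ry+b)$, and the function*
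$$V(z)=\min_j\left[\frac{(z-o_j)_+}{y-o_{k-1}}+\frac{(z-o_j)_-}{o_k-y}\right]$$
*satisfies $V(T_yz)\le rV(z)$. The minimum is attained at an index $j(z)$ such that $j(z)<k$ exactly when $z\le y$.*

*Proof.* Summing the equations for $o_j$ gives the mean. The gaps $e_j=o_j-o_{j-1}$, with indices modulo $n$, satisfy
$$e_{\sigma(j)}=re_j+b\,(\mathbf 1\{j=0\}-\mathbf 1\{j=k\}).$$
Since $\sigma(k)=0$, we get $e_{\sigma(0)}=r^2e_k+b^2$. The remaining $n-2$ steps back to $k$ each multiply the gap by $r$. Hence
$$|I_{k/n}|=e_k=\frac{b^2r^{n-2}}{1-r^n},$$
and $e_j>0$ for all $j\ne0$. Also $o_0=ro_k>ry$ and $o_{n-1}=ro_{k-1}+b<ry+b$.

Let $z\le y$. Among indices $j\ge k$, the bracket is smallest at $j=k$, where it is at least 1. At $j=k-1$ it is at most 1 if $z\ge o_{k-1}$, and otherwise it is smaller than at $j=k$. So we may take $j(z)<k$. The case $z>y$ is symmetric. It follows that $T_yz-o_{\sigma(j(z))}=r(z-o_{j(z)})$, which gives $V(T_yz)\le rV(z)$.

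Thus $\{o_j\}$ is the only periodic orbit of $T_y$, and the plateaus are disjoint. Finally, Euler's totient satisfies $\sum_{n\ge1}\varphi(n)r^n/(1-r^n)=r/b^2$. The total length is therefore $(b^2/r^2)(r/b^2-r/b)=1$. ∎

### 3.3 Theoretical Analysis

We first treat general noise and then return to the coin.

**Definition 3.** The *span* $h=h(w)$ is the largest $h>0$ such that $g(w,\xi)\in h\mathbb Z$ almost surely. If there is none, $h=0$.

We use the theorem of Choquet and Deny [1960]: if $\mu$ is a probability measure on $\mathbb R$ and $u$ is a bounded continuous function with $u*\mu=u$, then every point of the support of $\mu$ is a period of $u$. By mollification, this also holds for signed measures $u$ whose variation on unit intervals is uniformly bounded.

**Lemma 3.** *Let $b_i\to0$, $\epsilon_i/b_i\to0$ and $w^i\to w$, where $g=g(w,\xi)$ takes each sign with positive probability. Let $\langle\cdot\rangle_i$ be an average at $w^i$ with parameters $(b_i,\epsilon_i)$. Then, along a subsequence and for some $\tau\in[-h(w),h(w)]$,*
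$$\frac{\langle m_\pm\rangle_i}{b_i}\longrightarrow\frac{\mathbb E[g_\pm(g_\pm\pm\tau)]}{2\,\mathbb E|g|}.$$

*Proof.* **Step 1: the limiting equation.** Put $x=m/b_i$ and $\lambda_i=\epsilon_i/b_i$. One step at $w^i$ sends $x$ to
$$x'=x+\big(\chi+\lambda_i(1-\chi)\big)\big(g(w^i,\xi)-b_ix\big).$$
Averaging the law of $x$ separately on $\{m\ge0\}$ and $\{m<0\}$ gives measures $\pi^i_+$ on $[0,\infty)$ and $\pi^i_-$ on $(-\infty,0]$, of total mass 1. Either may charge $0$. Sample gradients are continuous in $w$ and almost surely nonzero. So telescoping gives, for continuous $\phi$,
$$\sum_\pm\int\mathbb E[\phi(x')-\phi(x)]\,\pi^i_\pm(dx)=0, \tag{3}$$
where $\chi=\mathbf 1\{\pm g(w^i,\xi)<0\}$ under $\pi_\pm^i$.

We have $|x'-x|\le2G$. For large $i$, the mean increment is at most $-c$ under $\pi^i_+$ and at least $c$ under $\pi^i_-$, for some fixed $c>0$. Taking $\phi=|x|^3$ in (3) gives $3c\int x^2\le C\int(1+|x|)$, with integrals against $\pi_+^i+\pi_-^i$. The second moments are therefore bounded. Along a subsequence, $\pi^i_\pm\to\pi_\pm$ weakly, and the first moments converge.

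Let $\mu_\pm$ be the law of $g$ restricted to $\{\pm g>0\}$, with mass $|\mu_\pm|$, and put $D_\pm=|\mu_\pm|\delta_0-\mu_\pm$. Passing to the limit in (3) for bounded Lipschitz $\phi$ gives
$$\pi_+*D_-+\pi_-*D_+=0. \tag{4}$$

**Step 2: periodicity.** Define
$$\Lambda_\pm=\pi_\pm*\frac1{|\mu_\pm|}\sum_{l\ge0}\Big(\frac{\mu_\pm}{|\mu_\pm|}\Big)^{*l},\qquad\Lambda=\Lambda_++\Lambda_- .$$
Renewal measures are uniformly bounded on unit intervals, so $\Lambda$ is too. We have $\Lambda_\pm*D_\pm=\pi_\pm$, and (4) becomes $\Lambda*D_+*D_-=0$.

By Choquet–Deny, $\Lambda*D_+$ is periodic. On $(G,\infty)$ it equals the finite measure $\pi_+$, so it vanishes identically. Likewise $\Lambda*D_-=0$. A second application shows that $\Lambda$ is invariant under the closed group generated by the support of $g$. This group is $h\mathbb Z$ if $h>0$, and $\mathbb R$ if $h=0$.

**Step 3: moments.** If $h=0$, then $\Lambda$ is $\kappa$ times Lebesgue measure for some $\kappa>0$, and we set $\tau=0$. If $h>0$, let
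$$\nu=\Lambda_+(\{0\})\,\delta_0+\Lambda|_{(0,h)}+\Lambda_-(\{0\})\,\delta_h .$$
Then $\Lambda_+=\sum_{l\ge0}\nu*\delta_{lh}$ and $\Lambda_-=\sum_{l<0}\nu*\delta_{lh}$. Write the mass of $\nu$ as $\kappa h$ and its barycenter as $(h+\tau)/2$, so that $|\tau|\le h$.

In both cases, on $\{\pm g>0\}$ the measure $\Lambda_\pm-\Lambda_\pm*\delta_g$ has mass $\kappa|g|$ and barycenter $(g+\tau)/2$. Moreover,
$$\pi_\pm=\Lambda_\pm*D_\pm=\mathbb E\big[(\Lambda_\pm-\Lambda_\pm*\delta_g)\,\mathbf 1\{\pm g>0\}\big].$$
Total mass 1 forces $\kappa=1/\mathbb E|g|$. Taking first moments proves the lemma. ∎

Consider the following two conditions at a point $w$:
$$(1-\gamma)\,\mathbb E[g_+(g_+-h)]>\mathbb E[g_-(g_-+h)], \tag{5}$$
$$(1-\gamma)\,\mathbb E[g_-(g_--h)]>\mathbb E[g_+(g_++h)]. \tag{6}$$
When $\gamma=h=0$, both fail exactly when $\mathbb E[g|g|]=0$.

**Theorem 1 (cubic law).** *Let $J$ be a compact interval at each point of which $g(w,\xi)$ takes both signs with positive probability. Let $Z\subset J$ be the set where both (5) and (6) fail. For every $\delta>0$ there is $b_0>0$ such that the following hold whenever $1/K\le b_0$ and $K\epsilon\le b_0$.*

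1. *Almost surely, every limit point of $(w_t)$ in $J$ is within $\delta$ of $Z$.*
2. *Suppose (6) holds at the left end of $J$, (5) holds at the right end, and $w_0$ is interior. Then with high probability the iterates never leave $J$.*

*Proof.* Suppose (5) holds at $w$. For any sequences as in Lemma 3, that lemma and the bound
$$\langle Am\rangle_i\ge(1-\gamma)\langle m_+\rangle_i-\langle m_-\rangle_i$$
give $\liminf_i\langle Am\rangle_i/b_i>0$. Hence, for some $b_0$, all points in a fixed neighborhood of $w$ are upper barriers. Condition (6) gives lower barriers in the same way. Finitely many such neighborhoods cover the compact set $\{w\in J:\operatorname{dist}(w,Z)\ge\delta\}$ and, in part 2, the two endpoints. Lemma 1 completes the proof. ∎

**Corollary 1.** *Train on $\frac12(w-X)^2$, where $X$ is bounded and atomless, starting strictly between the extremes of its support. Fix $\delta>0$, and let $1/K$ and $K\epsilon$ be small enough. With high probability, every limit point is within $\delta$ of the minimizer of*
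$$\mathbb E\big[(w-X)_+^3+\lambda\,(w-X)_-^3\big]$$
*for some $\lambda\in[1-\gamma,(1-\gamma)^{-1}]$. For $\gamma=0$ this is the minimizer of $\mathbb E|w-X|^3$.*

*Proof.* Here $h=0$, and differentiation shows that $Z$ consists of these minimizers. Choose the ends of $J$ close enough to the extremes of the support that part 2 applies. We may clip the gradient far outside $J$, since this does not affect runs that stay in $J$. ∎

For the coin, the span is $1/n$ at $y=k/n$, so Theorem 1 leaves room for additional limits near rationals. We now show that they exist, at finite $K$. For $y\in I_{k/n}$, write $M_\pm=\frac1n\sum_j(y-o_j)_\pm$.

**Lemma 4.** *In the coin problem, every average at $y\in I_{k/n}$ satisfies*
$$\langle Am\rangle=\frac{\sum_jc_j}{\sum_j1/p_j}\,\big(y-y_{k/n}(p)\big)+O(\epsilon),$$
*uniformly on compact subsets of the plateau. If $\epsilon=0$ and $p=1/2$, then $\langle m_\pm\rangle=M_\pm$.*

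*Proof.* In a $U$-run, put $z_t=y-m_t$ and $j_t=j(z_t)$. The next step is a disagreement with conditional probability $p_{j_t}$. In that case $z_{t+1}=T_yz_t+O(|U|)$, and otherwise $z_{t+1}=z_t+O(\epsilon)$. Since $V$ is Lipschitz,
$$\mathbb E[V(z_{t+1})\mid\mathcal F_t]\le\big(1-b\min(p,q)\big)V(z_t)+O(\epsilon+|U|).$$
Thus $\langle V(z_t)\rangle=O(\epsilon)$, and so $\langle|z_t-o_{j_t}|\rangle=O(\epsilon)$.

Let $j'_t$ equal $\sigma(j_t)$ if $\chi_{t+1}=1$, and $j_t$ otherwise. Then
$$|o_{j_{t+1}}-o_{j'_t}|\le|z_{t+1}-o_{j_{t+1}}|+|z_t-o_{j_t}|+O(\epsilon+|U|).$$
The $o_j$ are distinct, so the event $j_{t+1}\ne j'_t$ has frequency $O(\epsilon)$.

Let $\omega_j=\langle\mathbf 1\{j_t=j\}\rangle$. Balancing entries and exits gives $p_j\omega_j=p_{\sigma(j)}\omega_{\sigma(j)}+O(\epsilon)$. Hence $\omega_j=p_j^{-1}/\sum_lp_l^{-1}+O(\epsilon)$.

Finally, $\bar A_t=1-\gamma\,\mathbb E[\chi_{t+1}\bar A_{t+1}\mid\mathcal F_t]$. Subtracting the equation for $a_{j_t}$ gives
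$$\langle|\bar A_t-a_{j_t}|\rangle\le\gamma\langle|\bar A_t-a_{j_t}|\rangle+O(\epsilon).$$
Therefore $\langle Am\rangle=\sum_j\omega_ja_j(y-o_j)+O(\epsilon)$. Likewise $\langle m_\pm\rangle=\sum_j\omega_j(y-o_j)_\pm+O(\epsilon)$. ∎

**Theorem 2 (explicit attractors).** *Fix $K,\gamma,p$. Suppose that $y_{k/n}(p)$ and the initial prediction $y_0$ both lie in $I_{k/n}$. There is $C$ such that, for all sufficiently small $\epsilon\ge0$, with high probability the predictions stay in $I_{k/n}$ and*
$$\limsup_{t\to\infty}|y_t-y_{k/n}(p)|\le C\epsilon .$$
*For $\epsilon=0$ and any initialization, almost surely every limit point that lies in a plateau belongs to $\mathcal A(p)$.*

*Proof.* Choose a compact subinterval of $I_{k/n}$ with both points in its interior. The slope in Lemma 4 is at least $1/2$. So, within this subinterval, points above $y_{k/n}(p)+C\epsilon$ are upper barriers, and points below $y_{k/n}(p)-C\epsilon$ are lower barriers. For small $\epsilon$ these include the endpoints. For $\epsilon=0$, every plateau point outside $\mathcal A(p)$ is a barrier. Apply Lemma 1. ∎

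**Theorem 3 (number and location of the attractors).** *For all $K$ and $\gamma$, almost every $y\in(0,1)$ belongs to $\mathcal A(p)$ for exactly one $p$. As $K\to\infty$, the following hold.*

1. *If $\gamma=0$, then for every continuous $\phi$ on $[0,1]^2$,*
$$\frac1K\int_0^1\sum_{y\in\mathcal A(p)}\phi(p,y)\,dp\longrightarrow\int_0^1\phi\Big(p,\frac{\sqrt p}{\sqrt p+\sqrt{1-p}}\Big)\,dp .$$
*In particular, $\int_0^1|\mathcal A(p)|\,dp\sim K$.*
2. *For every $\gamma\le1/2$, $\int_0^1|\mathcal A(p)|\,dp=\Theta(K)$. For each $\delta>0$, the attractors with*
$$\big|\operatorname{logit}y-\tfrac12\operatorname{logit}p\big|>\tfrac12\log\tfrac1{1-\gamma}+\delta$$
*contribute only $o(K)$ to this integral.*

*Proof.* **Step 1: solving for $p$.** Fix $y\in I_{k/n}$ and put $\rho=k/n$. Then $y\in\mathcal A(p)$ exactly when
$$H(y,p):=\frac1n\sum_jc_j(y-o_j)=0 .$$
Differentiating the equations for $a_j$ gives $|\partial_pa_j|\le\gamma/(1-\gamma)\le1$. Since $c_j=a_j/p_j=1/p_j-\gamma a_{\sigma(j)}$, we obtain
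$$\frac{\partial_yH}{\rho/p+(1-\rho)/q}\in\big[\tfrac12,1\big],\qquad\frac{-\partial_pH}{M_+/p^2+M_-/q^2}\in\big[\tfrac12,\tfrac32\big]. \tag{7}$$
As $p$ runs from 0 to 1, $H$ decreases from $+\infty$ to $-\infty$. So it has a unique zero $p=P_\gamma(y)$, which is smooth and strictly increasing in $y$ on each plateau. Together with Lemma 2, this proves the first assertion. Changing variables on each plateau gives
$$\int_0^1\sum_{y\in\mathcal A(p)}\phi(p,y)\,dp=\int_0^1\phi(P_\gamma(y),y)\,P_\gamma'(y)\,dy. \tag{8}$$
For $\gamma=0$, with $M=M_++M_-$, we have
$$P_0=\frac{M_+}M,\qquad P_0'=\frac{\rho M_-+(1-\rho)M_+}{M^2}.$$

**Step 2: a uniform bound.** Upward and downward moves around the cycle have equal total length. Hence
$$M\ge\frac1{2n}\sum_j|o_{\sigma(j)}-o_j|=\frac1n\sum_{j<k}b(1-o_j)\ge b\rho(1-y).$$
Lemma 2 also gives $M_+\le b\rho y$ and $\rho\ge ry$. For $y\le1/2$, it follows that
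$$bP_0'\le\frac{b\rho}M+\frac{bM_+}{M^2}\le2+\frac4r\le10 .$$
Exchanging the two labels gives the same bound for $y>1/2$.

**Step 3: the limit.** Take any sequence $b\to0$. Almost every $y$ is irrational and lies in a plateau for every term of the sequence. For such $y$ we have $h=0$ and $|\rho-y|\le b$. The numbers $M_\pm$ do not depend on $p$, so we may evaluate them by Lemmas 3 and 4 with $p=1/2$ and $\epsilon=0$. This gives $M_+/b\to y^2/2$ and $M_-/b\to(1-y)^2/2$. Therefore
$$P_0(y)\to Q(y):=\frac{y^2}{y^2+(1-y)^2},\qquad bP_0'(y)\to\frac{2y(1-y)}{(y^2+(1-y)^2)^2}=Q'(y).$$
Dominated convergence in (8), followed by the substitution $p=Q(y)$, proves part 1.

**Step 4: backtracking.** Since $a_j\in[1-\gamma,1]$, the equation $H=0$ implies
$$|\operatorname{logit}P_\gamma-\operatorname{logit}P_0|\le\log\tfrac1{1-\gamma}\le\log2 .$$
So $P_\gamma/P_0$ and $(1-P_\gamma)/(1-P_0)$ lie in $[\frac12,2]$. By (7), $P_\gamma'/P_0'\in[\frac1{24},16]$, which gives the order $\Theta(K)$. Also $\operatorname{logit}P_0(y)\to2\operatorname{logit}y$ almost everywhere. Applying (8) to the indicator of the exceptional attractors, dominated convergence gives the bound $o(K)$. ∎

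## 4 Results at the Published Constants

We now take $K=5+10/\pi$ and $\gamma=1/2$ in the coin problem, so $b=0.122203\ldots$ and $r=0.877796\ldots$. All numbers below come from direct calculation, and no simulation is used.

### 4.1 Attractors for Small $\epsilon$

**Zero Initialization:** The plateau $I_{1/2}\approx(0.467,0.533)$ is centered at $1/2$ and has length $1/(2K-1)$. For every $p$ it contains the attractor
$$y_{1/2}(p)=\frac12+\frac{p-1/2}{(2K-1)(1-pq)} .$$
For example, let $p=0.1$, $\epsilon=0$ and $w_0=0$. With high probability the prediction converges to approximately $0.471$.

**Rare Labels:** For $k=1$ we have $o_j=o_0r^{-j}$, and always $y_{1/n}(p)>o_0$. So $I_{1/n}$ contains an attractor exactly when
$$c_0>\sum_{j=2}^{n-1}c_j\sum_{l=1}^{j-1}r^{-l}.$$
Since $c_0\ge1/p-1/2$ and $c_j\le1/q$ for $j\ge1$, the number of attractors tends to infinity as $p\to0$, with $K$ fixed. At $p=0.1$ the condition holds for $n=2,3,4,5$, because the left side is at least $9.5$ and the right side is below $8.4$. The last three plateaus are approximately $(0.291,0.331)$, $(0.203,0.232)$ and $(0.152,0.173)$. None of the four contains the minimizer.

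### 4.2 Analysis of $\epsilon=0.001$

Theorem 2 does not specify how small $\epsilon$ must be. The next result treats the published value directly.

**Theorem 4.** *Let $\epsilon=0.001$ and $p=0.3$. If $y_0<0.322$, then with high probability $y_t<0.322$ for all $t$. If $y_0>0.477$, then with high probability $y_t>0.477$ for all $t$.*

*Proof.* By Lemma 1, it suffices to show that $0.322$ is an upper barrier and $0.477$ is a lower barrier. We compute with $y$ frozen. The threshold comparisons and final estimates below are strict, and the labels alone determine the signs of the gradients. The estimates therefore also hold for $U$-runs with $U$ small.

**Step 1: backtracking.** A disagreement has probability $0.3$ when $m\ge0$, and $0.7$ when $m<0$. So the essential supremum $a^*$ and infimum $a_*$ of $\bar A_t$, over all $t$, satisfy $a^*\le1-0.15a_*$ and $a_*\ge1-0.35a^*$. Solving, and using the recursion for $\bar A_t$ once more, gives
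$$\bar A_t\in[0.865,0.898]\ \text{ if }m_t\ge0,\qquad\bar A_t\in[0.686,0.76]\ \text{ if }m_t<0 .$$

**Step 2: rounds.** A *round* begins whenever $m$ passes from negative to nonnegative. Let $u\in[0,by]$ be its initial momentum and $u'$ that of the next round. Let $S$ be the sum of $\bar A_tm_t$ over the round. Expectations below are conditional on the past at the start of the round.

The mean increment of $m$ is below $-0.018$ when $m\ge0$, and above $0.018$ when $m<0$. During a round, $m$ stays in $[y-1,y]$ and overshoots zero by at most $b$. By optional stopping, the expected remaining length of a round is always at most $(1+2b)/0.018<100$.

*From now on, momenta are measured in units of $10^{-3}$.* The remainder of a round after any stopping time contributes at most $10^5$ to $S$ in expected absolute value.

Disagreements divide time into *stages*. Let $N_0$ count the agreeing steps in the first stage of the round. Let $N_1,N_2$ count those in the next two negative stages. These variables are independent, with
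$$\mathbb P(N_0\ge l)=0.7^l,\qquad\mathbb P(N_1\ge l)=\mathbb P(N_2\ge l)=0.3^l.$$
An agreeing step increases $|m|$ by between $0$ and $y$ in a positive stage, and by between $0$ and $1-y$ in a negative stage. For a stage starting at $|m|=x$, the expected sum of $|m|$ therefore lies in
$$\Big[\frac x{0.3},\frac{x+7y/3}{0.3}\Big]\ \text{(positive stage)},\qquad\Big[\frac x{0.7},\frac{x+3(1-y)/7}{0.7}\Big]\ \text{(negative stage)}.$$
Let $x_i$ be the value of $-m$ just after the $i$-th disagreement following the start of the round.

**Step 3: $y=0.477$.** In our units, $by\in(58.29,58.3)$ and $b(1-y)\in(63.91,63.92)$. Thus
$$63.91-r(u+0.477N_0)\le x_1\le63.92 .$$
So $\mathbb Ex_1\ge62.93-ru$, and $x_1>0$ whenever $N_0\le30$.

If $x_1>0$ and $N_1\le4$, the second disagreement ends the round, because $r(63.92+4\cdot0.523)<58.29$. Then $u'\le58.3-rx_1$. This bound is trivial if $x_1\le0$, and in the remaining case it fails by at most $rx_1<56.2$. Hence
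$$\mathbb Eu'\le58.3-r(62.93-ru)+56.2\cdot0.3^5<3.2+0.771u .$$
When $x_1>0$, all contributions after the first stage are negative. Therefore
$$\mathbb ES\le\frac{0.898}{0.3}(u+1.113)-\frac{0.686}{0.7}(62.93-ru)+10^5\cdot0.7^{31}<3.86u-56.7 .$$
Combining the two bounds gives
$$\mathbb E[S+17(u'-u)]<-2. \tag{9}$$

**Step 4: $y=0.322$.** Now $by\in(39.34,39.35)$ and $b(1-y)\in(82.85,82.86)$. Thus
$$82.85-r(39.35+0.322N_0)\le x_1\le82.86-ru .$$
If $x_1>0$, then
$$rx_1-39.35\le x_2\le r(82.86-ru+0.678N_1)-39.34, \tag{10}$$
and the right side is always positive. Consequently $x_1>0$ if $N_0\le100$, and also $x_2>0$ if $N_0\le12$. When both are positive,
$$-x_3\ge39.34-r(x_2+0.678N_2)\ge10.02+r^3u-0.6(N_1+N_2).$$
In that case $u'\ge-x_3$, whether or not the third disagreement ends the round. Since $u'\ge0$ always and $\mathbb P(N_0\le12)>0.99$,
$$\mathbb Eu'\ge0.99\,\big(10.02+r^3u-0.6\cdot\tfrac67\big)>9.4+0.669u .$$

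The first disagreement makes $m$ negative, and the round ends by the third, unless $N_0>100$ or $N_1+N_2>16$. These exceptions have total probability below $10^{-7}$, so their continuations cost at most $0.01$. Using (10),
$$\mathbb ES\ge\frac{0.865}{0.3}u-\frac{0.76}{0.7}\big[(1+r)(82.86-ru+0.291)-39.34+0.291\big]-0.01>4.67u-127.2 .$$
Combining the two bounds gives
$$\mathbb E[S+14(u'-u)]>4. \tag{11}$$

**Step 5: time averages.** Sum (9) or (11) over the rounds that begin by time $L$. The terms $u'-u$ telescope. By the drift bounds of Step 2, the initial segment and the unfinished last round contribute $O(1)$ in expectation, and the expected number of rounds is at least $L/100-O(1)$. Hence every average has $\langle Am\rangle<0$ at $0.477$ and $\langle Am\rangle>0$ at $0.322$. ∎

## 5 Conclusion

In this paper we have shown that choosing the momentum weight by the discriminative angle changes what is learned. For continuous noise, large $K$ and small $K\epsilon$, a squared loss is replaced by a cubic one. For binary labels, the momentum locks into cycles, and a strictly convex problem acquires $\Theta(K)$ explicit attractors on average. Dependence on the initialization survives at the published constants.

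Our results concern one parameter and small learning rates. The count refers to $\epsilon=0$, although any finite collection of the attractors persists for small positive $\epsilon$. In higher dimensions the angle takes intermediate values, and we make no claim about that case.
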